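\documentclass[a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Qb}{\mathsf{Q}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Var}{\mathsf{Var}\,}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tg}{\widetilde{g}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{expl}{Example}[section]

\begin{document}
\begin{center}
\textbf{ON THE OPTIMAL LENGTH OF HONEST CONFIDENCE INTERVALS\\
IN CROSS-CORRELOGRAM ESTIMATION OF TWO-OUTPUT SYSTEMS}
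\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A linear time-invariant system with a Wiener input and two outputs is considered. One component $H$ of its impulse response function (IRF) is unknown, and the other is a known approximation to the Dirac delta. The outputs are cross-correlated over a time $T$. Existing confidence intervals for the mean of this estimator have length logarithmic in the error probability $\alpha$, but they involve unknown characteristics of $H$. We show that the logarithm is lost if the interval has to be computed from the data and to be valid for every $H\in L_2(\R)$, causal or not. If the known component is integrable with unit integral, the worst-case tail of the studentised estimator is asymptotic to $\sqrt3\,x^{-2}$ for every $T$. Suppose that the known component is supported in $[-T,T]$ or is a Laplace kernel, that it is close enough to the delta, and that $T$ is large. Then the best expected length at a given lag, in the worst case over systems with energy and gain at most one, has order $\sqrt{\ln(1/\alpha)/T}+1/(T\sqrt\alpha)$. When the second term dominates, its exact asymptotic constant is $3^{1/4}\sqrt{2\pi}$. The lower bound applies to all procedures and is attained by an explicit one.
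\end{abstract}

\section{Introduction}

Cross-correlation with a white-noise probe is a standard way of identifying a linear system. An estimate obtained in this way needs an error bar. Since the system is unknown, the error bar has to be computed from the same record as the estimate.

We work with the single-input double-output (SIDO) linear time-invariant (LTI) model of (Blazhievska and Zaiats 2019). A standard Wiener process $W$ on $\R$ produces two outputs,
\[
Y(t)=\int_{-\infty}^{\infty}H(t-s)\,dW(s),\qquad X_\Delta(t)=\int_{-\infty}^{\infty}g_\Delta(t-s)\,dW(s).
\]
The kernel $H\in L_2(\R)$ is unknown, and the known kernel $g_\Delta$ approaches the Dirac delta as $\Delta\to\infty$. The estimator is
\[
\hH(\tau)=\frac1T\int_0^TY(t+\tau)X_\Delta(t)\,dt .
\]
Theorem 4.2 of that paper states that
\begin{equation}\label{known}
\Pb\Big\{|\hH(\tau)-\E\hH(\tau)|\ge x\sqrt{\Var\hH(\tau)}\Big\}\le2(1+\sqrt2x)^{1/2}e^{-x/\sqrt2},
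\end{equation}
and Theorem 4.3 there gives an exponential bound in $C[a,b]$. The resulting intervals for $\E\hH(\tau)$ have length $O(T^{-1/2}\ln(1/\alpha))$ at level $1-\alpha$. To use them one must know the variance, or an upper bound on it. We ask how much of \eqref{known} survives without this knowledge. An interval is called \emph{honest} if it is computed from the data and has level $1-\alpha$ for every $H\in L_2(\R)$. Our results are as follows.
\begin{itemize}
\item When the error is normalised by the empirical root mean square of $Y$, its worst-case tail is polynomial. It is asymptotic to $\sqrt3\,x^{-2}$ if $g_\Delta$ is integrable with unit integral (Theorem \ref{thm1}).
\item An explicit honest band on any $[a,b]$ exists for all $T$ and $\Delta$, with no entropy condition on $H$ (Theorem \ref{thm2}).
\item Let $g_\Delta$ be supported in $[-T,T]$ or be the Laplace kernel, and let $T$ and $\Delta$ be large. Consider the systems with $\|H\|_2\le1$ whose squared gain is at most $r\in[1,T]$. The optimal worst-case expected length of an honest interval over these systems has order
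\[
\sqrt{\frac{\ln(1/\alpha)}{T}}+\frac1T\sqrt{\frac r\alpha}.
\]
If $r=o(T)$ and the second term dominates, its exact constant is $3^{1/4}\sqrt{2\pi}$. The same holds for bands on $[a,b]$ when $T$ and $\|g_\Delta'\|_2$ are at most polynomial in $1/\alpha$ (Theorem \ref{thm3}).
\end{itemize}
For $r=1$, honest intervals therefore have the Gaussian length exactly when $\alpha$ is at least of order $1/(T\ln T)$. At $\alpha=T^{-2}$ their worst-case length does not tend to zero, although the intervals given by \eqref{known} do shrink.

Cross-correlogram IRF estimators were shown to be asymptotically normal in (Buldygin, Utzet and Zaiats 2004) and (Buldygin and Blazhievska 2009). Confidence bands for the limiting process and tail bounds for the error are given in (Blazhievska 2011) and (Kozachenko and Rozora 2016). These are upper bounds expressed through characteristics of the system. Finite-sample confidence sets for least squares identification appear in (Weyer and Campi 2002), and asymptotic self-normalised intervals for time series in (Shao 2010). We know of no earlier lower bound on the length of data-driven intervals in the present model.

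Several ideas used below come from other settings. Requiring coverage on a large class and measuring length on a smaller one is the framework of (Low 1997) and (Cai and Low 2004). The reduction of expected length to testing is due to (Pratt 1961). The closest mechanism we know is in (Preinerstorfer and P\"otscher 2016) and (P\"otscher and Preinerstorfer 2018). They show that a spectrum concentrating at one frequency can destroy the size of autocorrelation robust tests in regression with non-random design. In our model the regressor is correlated with the concentrated component, and the exact effect of this correlation is governed by the inequality of (Carlson 1934).

Section 2 fixes the notation and recalls two inequalities. Section 3 treats the studentised estimator. Section 4 constructs the band and proves its optimality. Examples are in Section 5 and open points in Section 6. Proofs end with $\Box$, remarks with $\triangleleft$, and examples with $\Diamond$.

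\section{Definitions and preliminaries}

\paragraph{Notations.}
\begin{itemize}
\item $\|\cdot\|_p$ is the norm of $L_p(\R)$, and $\phi^*(\lambda)=\int e^{-i\lambda t}\phi(t)\,dt$ is the Fourier--Plancherel transform.
\item $\|\cdot\|$ is the norm of $L_2[-\frac12,\frac12]$, and $U[\phi]=\int_{-1/2}^{1/2}U(t)\phi(t)\,dt$. Test functions $\phi$ are extended by zero outside $[-\frac12,\frac12]$.
\item $p_0(t)=1$ and $p_1(t)=\sqrt{12}\,t$ are the first two orthonormal polynomials on $[-\frac12,\frac12]$.
\item $|A|$ is the Lebesgue measure of $A\subset\R$. The letter $C$ denotes constants which may change from line to line.
\end{itemize}

\paragraph{The model and main assumptions.} All kernels are real, and $H\in L_2(\R)$. The functions $g_\Delta\in L_2(\R)$ are even and satisfy
\begin{equation}\label{ass}
M:=\sup_{\Delta>0}\|g_\Delta^*\|_\infty<\infty,\qquad \lim_{\Delta\to\infty}\sup_{|\lambda|\le A}|g_\Delta^*(\lambda)-1|=0\quad\text{for every }A>0 .
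\end{equation}
These are assumptions (1a)--(1d) of (Blazhievska and Zaiats 2019), with $g_\Delta$ divided by the constant $c$ appearing there. We take measurable versions of the outputs.

\paragraph{The object of study.} Put
\[
\theta(\tau)=\E\hH(\tau)=\int g_\Delta(s-\tau)H(s)\,ds,\qquad
\hZ(\tau)=\sqrt T\big(\hH(\tau)-\theta(\tau)\big),\qquad
S^2(\tau)=\frac1T\int_0^TY^2(t+\tau)\,dt .
\]
Thus $S^2(\tau)$ is an unbiased estimator of $\|H\|_2^2$.

\paragraph{Reduction to the unit interval.} For a fixed $\tau$ and $|t|\le\frac12$, let
\[
\tY(t)=Y\big(\tau+T(t+\tfrac12)\big),\qquad \tX(t)=\sqrt T\,X_\Delta\big(T(t+\tfrac12)\big).
\]
These are the outputs of the system with kernels $\tH(t)=\sqrt T\,H(\tau+Tt)$ and $\tg(t)=Tg_\Delta(Tt)$, driven by a rescaled standard Wiener process $\widetilde W$. We have
\begin{gather}
\hZ(\tau)=\tY[\tX]-\E\,\tY[\tX],\qquad S(\tau)=\|\tY\|,\nonumber\\
\|\tH\|_2=\|H\|_2,\qquad |\tH^*(\lambda)|=T^{-1/2}|H^*(\lambda/T)|,\qquad \tg^*(\lambda)=g_\Delta^*(\lambda/T).\label{scale}
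\end{gather}
The spectral measure $F(d\lambda)=\frac1{2\pi}|\tH^*(\lambda)|^2d\lambda$ is even and does not depend on $\tau$. For real $\phi,\psi$,
\begin{equation}\label{cov}
\E\,\tY[\phi]\tY[\psi]=\int\phi^*\overline{\psi^*}\,dF,\qquad
\E\,\tY[\phi]\tX[\phi]=\frac1{2\pi}\int\tH^*\tg^*|\phi^*|^2d\lambda .
\end{equation}
In particular, $\tY[\phi]$ and $\tY[\psi]$ are independent if $\phi$ is even and $\psi$ is odd.

\paragraph{Preliminary information.} Let $\gamma_j$ be independent $N(0,1)$ variables, let $\nu\in\ell_2$ be real, and put $\Gamma=\sum_j\nu_j(\gamma_j^2-1)$. For $u>0$,
\begin{gather}
\Pb\{\Gamma>2|\nu|_2\sqrt u+2|\nu|_\infty u\}\le e^{-u},\label{LM1}\\
\Pb\{\Gamma<-2|\nu|_2\sqrt u\}\le e^{-u}\quad\text{if all }\nu_j\ge0;\label{LM2}
\end{gather}
see (Laurent and Massart 2000, Lemma 1) and, for weights of both signs, (Boucheron, Lugosi and Massart 2013, Example 2.12).

Carlson's inequality states that, for $\phi\ge0$ and $\lambda_0\in\R$,
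\begin{equation}\label{carlson}
\Big(\frac1{2\pi}\int\phi\,d\lambda\Big)^4\le\frac1{2\pi}\int\phi^2d\lambda\cdot\frac1{2\pi}\int(\lambda-\lambda_0)^2\phi^2d\lambda .
\end{equation}
It follows from the Cauchy--Schwarz inequality with the weight $s^2+(\lambda-\lambda_0)^2$, optimised over $s$. Equality holds for $\lambda_0=0$ and $\phi$ the transform of $e^{-|t|}$.

Let $\mathcal F$ be the class of even, smooth, compactly supported functions $f$ with $f(0)=1$, and put $\omega(f)=\|f\|_2\|f'\|_2$. Truncating and mollifying $e^{-|t|}$ shows that $\omega(f)$ can be made arbitrarily close to $1$ within $\mathcal F$.

\section{Large deviations of the studentised process $\hZ/S$}

We introduce two statistics and two characteristics of the system. Let $\chi\in C^2(\R)$ be the density of a sum of four independent variables uniform on $[-\frac18,\frac18]$, so that $\chi^*(\lambda)=\big(\frac{\sin(\lambda/8)}{\lambda/8}\big)^4$. Define
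\[
R_0(\tau)=\big(\tY[p_0]^2+\tY[p_1]^2\big)^{1/2},\qquad
R_1(\tau)=\sup_{n=0,1,\dots}\ \max_{l=0,1,2}\big|\tY[\chi^{(l)}e^{in\,\cdot}]\big| .
\]
By Bessel's inequality, with an absolute constant $C$,
\begin{equation}\label{bessel}
R_0\le S,\qquad R_1^2\le\sum_{n,l}\big|\tY[\chi^{(l)}e^{in\,\cdot}]\big|^2\le CS^2 .
\end{equation}
For $\delta\in(0,\frac12]$, put $\Lambda_n=[n,n+1]\cap[\delta,\infty)$ and
\[
\beta_0=\frac1{2\pi}\int_{-\delta}^{\delta}|\tH^*|\,d\lambda,\qquad
\beta_1=\max_{n\ge0}\frac1{2\pi}\int_{\Lambda_n}|\tH^*|\,d\lambda,\qquad
M_\delta=\sup_{|\lambda|\le\delta/T}|g_\Delta^*(\lambda)| .
\]
The maximum exists since $\tH^*\in L_2(\R)$. None of these three numbers depends on $\tau$.

\begin{thm}\label{thm1}
Fix $T>0$, $\Delta>0$ and $\tau\in\R$. Then we have:

{\rm(I)} $\Pb\{|\hZ(\tau)|>xS(\tau)\}\le CM^2x^{-2}$ for all $H\in L_2(\R)$ and $x>0$, with an absolute constant $C$;

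{\rm(II)} if $g_\Delta^*$ is continuous at zero, then
\[
\lim_{x\to\infty}\ x^2\sup_{H\in L_2(\R)}\Pb\{|\hZ(\tau)|>xS(\tau)\}=\sqrt3\,\big(g_\Delta^*(0)\big)^2 .
\]
The limit is unchanged if $H$ is required to be smooth and compactly supported.
\end{thm}

\begin{rem}
The limit does not depend on $T$. Thus the exponential decay in \eqref{known} cannot be recovered uniformly in $H$ by taking a longer record. \hfill$\triangleleft$
\end{rem}

The proof uses three lemmas. The first gives a sub-Gaussian bound up to a non-random correction. The second shows how well this correction can be bounded from the data. We omit the argument $\tau$ and the trivial case $H=0$.

\begin{lem}\label{lem1}
For all $u\ge1$,
\[
\Pb\big\{|\hZ|>10M\sqrt u\,S+M_\delta\beta_0+214Mu\beta_1\big\}\le4e^{-u}.
\]
\end{lem}

\begin{proof}
Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of the covariance operator of $\tY$ on $L_2[-\frac12,\frac12]$, and let $\phi_j$ be real orthonormal eigenfunctions. Write $\tY[\phi_j]=\sqrt{\mu_j}\,\xi_j$ and $\eta_j=\tX[\phi_j]$. The $\xi_j$ are independent $N(0,1)$ variables, $\sum\mu_j=\|H\|_2^2$, and
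\[
S^2=\sum_j\mu_j\xi_j^2,\qquad \hZ=\sum_j\sqrt{\mu_j}\,(\xi_j\eta_j-\E\xi_j\eta_j).
\]
Here $\xi_j=\int e_j\,d\widetilde W$ with orthonormal $e_j$, and $\eta_j=\int G\phi_j\,d\widetilde W$, where $G\phi=\tg*\phi$ has operator norm at most $M$. Put $K=\lceil16u\rceil\le17u$, $\mu=\mu_{K+1}$ and $s^2=\sum_{j>K}\mu_j$.

\emph{The first $K$ products.} The covariance matrix of $(\eta_j)_{j\le K}$ has norm at most $M^2$. By the Cauchy--Schwarz inequality and \eqref{LM1}, outside an event of probability at most $e^{-u}$,
\[
\Big|\sum_{j\le K}\sqrt{\mu_j}\,\xi_j\eta_j\Big|\le S\Big(\sum_{j\le K}\eta_j^2\Big)^{1/2}\le(\sqrt{17}+\sqrt2)M\sqrt u\,S .
\]

\emph{Their expectations.} Bessel's inequality gives $\sum_j|\phi_j^*(\lambda)|^2\le1$. Also $\|(\phi_j^*)'\|_2\le\frac12\|\phi_j^*\|_2$, whence
\[
\sum_{n\in\mathbb Z}\ \sup_{[n,n+1]}|\phi_j^*|^2\le\|\phi_j^*\|_2^2+2\|\phi_j^*\|_2\|(\phi_j^*)'\|_2\le4\pi .
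\]
Apply the first bound on $\{|\lambda|\le\delta\}$ and the second on its complement. By \eqref{cov},
\[
\Big|\sum_{j\le K}\sqrt{\mu_j}\,\E\xi_j\eta_j\Big|\le M_\delta\beta_0+4\pi KM\beta_1\le M_\delta\beta_0+214Mu\beta_1 .
\]

\emph{The remaining terms.} The sum over $j>K$ is the centred quadratic form in $\widetilde W$ given by the symmetrisation of $\sum_{j>K}\sqrt{\mu_j}\,e_j\otimes G\phi_j$. This operator has Hilbert--Schmidt norm at most $Ms$ and operator norm at most $M\sqrt\mu$. By \eqref{LM1}, outside an event of probability at most $2e^{-u}$, the sum is bounded in modulus by $2M(s\sqrt u+\sqrt\mu\,u)$.

\emph{Comparison with $S$.} Let $\nu_j=\min(\mu_j,\mu)$ and $v=\sum\nu_j=K\mu+s^2$. Then $|\nu|_2^2\le\mu v\le v^2/(16u)$. By \eqref{LM2}, we have $S^2\ge\sum\nu_j\xi_j^2\ge v/2$ outside an event of probability at most $e^{-u}$. In that case $s\le\sqrt2\,S$ and $\sqrt\mu\le S/\sqrt{8u}$.

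It remains to add the bounds, using $\sqrt{17}+\sqrt2+2\sqrt2+1/\sqrt2<10$.
\end{proof}

\begin{lem}\label{lem2}
For all $x>0$,
\[
\Pb\{\beta_0>xR_0\}\le\frac{\sqrt3}{(1-\delta^2/24)^2\,x^2},\qquad
\Pb\{\beta_1>xR_1\}\le\frac{22}{\delta^2x^3},\qquad
\Pb\{\|H\|_2>xS\}\le\frac{\sqrt e}{x}.
\]
\end{lem}

\begin{proof}
The variables $\tY[p_0]$ and $\tY[p_1]$ are independent; let $\sigma_0^2,\sigma_1^2$ be their variances. Since $\sin y\ge y-y^3/6$ for $y\ge0$, on $|\lambda|\le\delta$ we have
\[
|p_0^*(\lambda)|\ge1-\delta^2/24,\qquad |p_1^*(\lambda)|\ge(1-\delta^2/24)\,|\lambda|/\sqrt{12}.
\]
By \eqref{cov} and \eqref{carlson}, $\sigma_0\sigma_1\ge(1-\delta^2/24)^2\beta_0^2/\sqrt{12}$. Bounding the joint density by its maximum gives $\Pb\{R_0<\rho\}\le\rho^2/(2\sigma_0\sigma_1)$. The first inequality follows.

For the second, take $n$ attaining the maximum in $\beta_1$ and put $\psi(t)=\chi(t)\cos nt$. Since $\chi^*\ge0$, we have $\psi^*\ge\chi^*(1)/2>1/3$ on $\Lambda_n$. Consider
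\[
\zeta_1=\tY[\psi],\qquad \zeta_2=\frac{\tY[\psi''+n^2\psi]}{1+n},\qquad \zeta_3=\frac{\tY[\psi']}{1+n}.
\]
As $\psi''+n^2\psi=\chi''\cos nt-2n\chi'\sin nt$, we get $|\zeta_1|,|\zeta_3|\le R_1$ and $|\zeta_2|\le2R_1$. By parity, $\zeta_3$ is independent of $(\zeta_1,\zeta_2)$.

For $\lambda\in\Lambda_n$ we have $\lambda\ge\delta(1+n)/2$. Also $F(\Lambda_n)\ge2\pi\beta_1^2$ by the Cauchy--Schwarz inequality. Hence $\Var\zeta_3\ge2\pi\delta^2\beta_1^2/36$. The covariance determinant of $(\zeta_1,\zeta_2)$ equals
\[
\frac12\iint\psi^*(\lambda)^2\psi^*(\lambda')^2\,\frac{(\lambda^2-\lambda'^2)^2}{(1+n)^2}\,F(d\lambda)F(d\lambda')
\ \ge\ \frac{\delta^2}{81}\,F(\Lambda_n)\int_{\Lambda_n}(\lambda-\lambda_0)^2F(d\lambda)\ \ge\ \frac{\delta^2\beta_1^4}{81}.
\]
Here $\lambda_0$ is the mean of $F$ on $\Lambda_n$, and the last step is \eqref{carlson}. Thus the density of $(\zeta_1,\zeta_2,\zeta_3)$ is at most $54/\big((2\pi)^2\delta^2\beta_1^3\big)$. On $\{R_1<\rho\}$ this vector lies in a box of volume $16\rho^3$, and $16\cdot54/(2\pi)^2<22$.

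Finally, $\E e^{-tS^2}=\prod_j(1+2t\mu_j)^{-1/2}\le(2t\|H\|_2^2)^{-1/2}$. Markov's inequality with $t=x^2/(2\|H\|_2^2)$ gives the third bound.
\end{proof}

The last lemma says that a slowly varying kernel produces an almost linear output.

\begin{lem}\label{lem3}
Fix $f\in\mathcal F$ and let $U(t)=\int f(\eps(t-s))\,dW(s)$ for $|t|\le\frac12$. Put $v_i=U[p_i]$ and $U^\perp=U-v_0p_0-v_1p_1$. Then $v_0$ and $v_1$ are independent, and as $\eps\to0$ their variances satisfy
\[
\sigma_0^2\sim\|f\|_2^2/\eps,\qquad \sigma_1^2\sim\eps\|f'\|_2^2/12 .
\]
Moreover, $\E\big(\|U^\perp\|^2\mid v_0,v_1\big)\le C\eps^3\|f''\|_2^2$ on the event $\{|v_0|\le\sigma_0,\ |v_1|\le\sigma_1\}$.
\end{lem}

\begin{proof}
Independence follows from parity. By \eqref{cov}, $\sigma_i^2=(2\pi\eps)^{-1}\int|f^*(\lambda)|^2|p_i^*(\eps\lambda)|^2d\lambda$, and dominated convergence gives the asymptotics. Taylor's formula yields
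\[
\E\|U^\perp\|^2\le\E\|U-U(0)-tU'(0)\|^2\le C\,\E U''(0)^2=C\eps^3\|f''\|_2^2 .
\]
Write $U^\perp=w_0v_0/\sigma_0+w_1v_1/\sigma_1+U_1$, with non-random functions $w_i$ and with $U_1$ independent of $(v_0,v_1)$. On the stated event the conditional second moment is at most $2\|w_0\|^2+2\|w_1\|^2+\E\|U_1\|^2\le2\E\|U^\perp\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Put $y=x/M$ and $u=3\ln y$. If $y$ exceeds a constant depending only on $\delta$, then $u\ge1$ and $10M\sqrt u\le\delta x/2$. Lemmas \ref{lem1} and \ref{lem2}, together with \eqref{bessel}, give
\begin{align*}
\Pb\{|\hZ|>xS\}&\le4y^{-3}+\Pb\{M_\delta\beta_0>(1-\delta)xS\}+\Pb\{214Mu\beta_1>\delta xS/2\}\\
&\le\frac{\sqrt3\,M_\delta^2}{(1-\delta)^2(1-\delta^2/24)^2x^2}+\frac{C\ln^3y}{\delta^5y^3}.
\end{align*}
With $\delta=\frac12$ this proves (I), which is trivial for bounded $y$. Letting $x\to\infty$ and then $\delta\to0$ proves the upper bound in (II).

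For the lower bound we may assume $g_\Delta^*(0)\ne0$. Fix $f\in\mathcal F$ and choose $H$ so that $\tH(t)=f(\eps t)$ with $\eps=1/x$. Then
\[
m:=\E\,\tY[\tX]=\frac1{2\pi}\int f^*(\lambda)\,\tg^*(\eps\lambda)\,d\lambda\to g_\Delta^*(0).
\]
Since $|\hZ|\ge|m|-S\|\tX\|$, setting $\rho=|m|/(x+\sqrt x)$ we obtain
\[
\Pb\{|\hZ|>xS\}\ge\Pb\{S<\rho\}-\Pb\{\|\tX\|>\sqrt x\}.
\]
The last probability is $o(x^{-2})$, because $\|\tX\|$ has all moments and its law does not depend on $x$.

Apply Lemma \ref{lem3} to $U=\tY$, and write $v=(v_0,v_1)$. We have $\rho/\sigma_i\to0$ for $i=0,1$. Given any value of $v$ with $|v|\le\rho$, Markov's inequality shows that $\|U^\perp\|\le x^{-1/4}\rho$ with probability $1-O(x^{-1/2})$. Therefore
\[
\Pb\{S<\rho\}\ge(1-o(1))\,\Pb\big\{|v|<(1-x^{-1/4})\rho\big\}\sim\frac{\rho^2}{2\sigma_0\sigma_1}\sim\frac{\sqrt3\,(g_\Delta^*(0))^2}{\omega(f)\,x^2}.
\]
Letting $\omega(f)\to1$ completes the proof.
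\end{proof}

\section{Honest confidence intervals and their optimal length}

Fix $a\le b$. The data are $X_\Delta$ on $[0,T]$ and $Y$ on $[a,T+b]$. A \emph{band} is a family of data-dependent sets $I(\tau)\subset\R$, $\tau\in[a,b]$, such that each relation $y\in I(\tau)$ is jointly measurable in $y$ and the data. It is \emph{honest} at level $1-\alpha$ if
\[
\Pb\{\theta(\tau)\in I(\tau)\text{ for all }\tau\in[a,b]\}\ge1-\alpha\qquad\text{for every }H\in L_2(\R).
\]
The case $a=b$ is that of a single confidence interval.

\subsection{Construction of an honest band}

Fix $\alpha\in(0,1)$ and $\delta\in(0,\frac12]$. Choose $N$ points of $[a,b]$, and assign to each $\tau\in[a,b]$ one of them, $[\tau]$, so that
\begin{equation}\label{grid}
\|g_\Delta(\cdot-\tau)-g_\Delta(\cdot-[\tau])\|_2\le\frac{\delta\alpha}{9\sqrt T}.
\end{equation}
This is possible since translation is continuous in $L_2(\R)$. For $a=b$ we take $N=1$. Put $u=\ln\big(20N/(\delta\alpha)\big)$ and
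\begin{equation}\label{width}
\sqrt T\,w(\tau)=10M\sqrt u\,S([\tau])+S(a)+\frac{(1+\delta)3^{1/4}M_\delta}{\alpha^{1/2}}\,R_0(a)+\frac{1030Mu}{\delta\alpha^{1/3}}\,R_1(a).
\end{equation}

\begin{thm}\label{thm2}
For all $T>0$ and $\Delta>0$, the band $I(\tau)=\big[\hH([\tau])-w(\tau),\ \hH([\tau])+w(\tau)\big]$ is honest at level $1-\alpha$.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem1} at each of the $N$ points. The total probability of failure is at most $4Ne^{-u}=\delta\alpha/5$. By Lemma \ref{lem2}, the inequalities
\[
\beta_0\le(1+\delta)3^{1/4}\alpha^{-1/2}R_0(a),\qquad
\beta_1\le4.8\,\delta^{-1}\alpha^{-1/3}R_1(a),\qquad
\|H\|_2\le\frac{9S(a)}{\delta\alpha}
\]
fail with probabilities at most $\alpha(1-3\delta/5)$, $\delta\alpha/5$ and $\delta\alpha/5$, respectively. For the first of these we used $(1+\delta)^2(1-\delta^2/24)^2\ge1+1.8\,\delta\ge(1-3\delta/5)^{-1}$. The four bounds add up to $\alpha$.

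Suppose that nothing fails. Then $\sqrt T\,|\theta(\tau)-\theta([\tau])|\le S(a)$ by \eqref{grid}. The other three terms in \eqref{width} bound $|\hZ([\tau])|$.
\end{proof}

\subsection{Bounds on the length of an arbitrary honest band}

For $1\le r\le\infty$, put $r_T=\min(r,T)$ and
\[
\KK_r=\{H:\ \|H\|_2\le1,\ \|H^*\|_\infty^2\le r\},\qquad
\LL=\inf_{I}\ \sup_{H\in\KK_r}\ \sup_{\tau\in[a,b]}\E|I(\tau)| ,
\]
where $I$ ranges over all honest bands at level $1-\alpha$. The parameter $r$ plays the part of a correlation time, and $\KK_\infty$ is the unit ball of $L_2(\R)$. We use two conditions:
\begin{itemize}
\item[(A)] $g_\Delta$ vanishes outside $[-T,T]$, or $g_\Delta(t)=\frac\Delta2e^{-\Delta|t|}$;
\item[(B)] $a=b$, or else $g_\Delta$ is absolutely continuous and $T+\|g'_\Delta\|_2\le\alpha^{-p}$ for a fixed $p$.
\end{itemize}

\begin{thm}\label{thm3}
Let $\alpha\le1/4$, $T\ge\max(1,b-a)$ and $1\le r\le\infty$, and assume {\rm(A)} and {\rm(B)}. Then we have:

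{\rm(I)} there are positive $C_1,C_2,\Delta_0$, depending only on the family $(g_\Delta)$, on $b-a$ and on $p$, such that for $\Delta\ge\Delta_0$
\[
C_1\le\LL\Big/\bigg(\sqrt{\frac{\ln(1/\alpha)}T}+\frac1T\sqrt{\frac{r_T}\alpha}\,\bigg)\le C_2;
\]

{\rm(II)} if $\Delta\to\infty$, $r/T\to0$ and $(T/r)\,\alpha\ln(1/\alpha)\to0$, then
\[
\LL\sim3^{1/4}\sqrt{2\pi}\cdot\frac1T\sqrt{\frac r\alpha}.
\]
The lower bounds do not need {\rm(B)}. The upper bounds do not need {\rm(A)}. They are attained by the band of Theorem \ref{thm2}, which does not depend on $r$, with $\delta=\frac12$ in {\rm(I)} and $\delta\to0$ slowly in {\rm(II)}.
\end{thm}

\begin{rem}\label{remknown}
Suppose that $a=b$ and that coverage is required only on $\KK_r$. The bound for the remaining terms in Lemma \ref{lem1}, with $K=0$ and $\mu_1\le r_T/T$, gives an interval of length $4M\big(\sqrt{u/T}+u\sqrt{r_T}/T\big)$, where $u=\ln(2/\alpha)$. So the cost of not knowing the class is the replacement of $\ln(1/\alpha)$ by $\alpha^{-1/2}$ in the second term. \hfill$\triangleleft$
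\end{rem}

\begin{rem}
The lower bounds use coverage only for compactly supported Lipschitz kernels. These are stable and satisfy the entropy condition of (Blazhievska and Zaiats 2019, Theorem 3.1). The lower bounds also hold for intervals covering $H(\tau)$ itself for all such kernels: replace $g_\Delta^*$ by $1$ in \eqref{norm} and in the constants $\kappa$ below. \hfill$\triangleleft$
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm3}]
\emph{Step 1. Upper bounds.} Let $H\in\KK_r$. By \eqref{scale}, the covariance operator of $\tY$ has norm at most $\varrho=r_T/T$. Hence $\E S\le1$ and $\E R_0\le\sqrt{\pi\varrho/2}$.

The complex Gaussian variables in the definition of $R_1$ have second moments $s_{n,l}\le C\varrho$, and $\sum s_{n,l}\le C$ by \eqref{bessel}. Therefore $\E R_1^8\le C\sum s_{n,l}^4\le C\varrho^3$. With $z=\sqrt{\varrho/\alpha}$, formula \eqref{width} gives
\[
\sqrt T\,\E w(\tau)\le10M\sqrt u+1+(1+\delta)3^{1/4}M_\delta\sqrt{\pi/2}\;z+CM\delta^{-1}u\,\alpha^{1/24}z^{3/4}.
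\]
If $a<b$, then \eqref{grid} can be met with $N\le2+9(b-a)\|g_\Delta'\|_2\sqrt T/(\delta\alpha)$. So, for fixed $\delta$, condition (B) gives $u=O(\ln(1/\alpha))$, and the last term above is $O(z^{3/4})$. This proves the upper bound in (I). In case (II) we have $z\to\infty$, $\sqrt u=o(z)$ and $M_\delta\to1$. Since $|I(\tau)|=2w(\tau)$ and $\delta$ is arbitrary, the upper bound in (II) follows.

\medskip
\emph{Step 2. Reduction to a testing problem.} Take any honest band and write $I=I(a)$. The classes $L_2(\R)$ and $\KK_r$ are invariant under shifts, so we may assume $a=0$. For $\ell\in[1,r_T]$, let
\[
k(t)=\ell^{-1/2}(1-|t|/\ell)_+,\qquad J=[-\ell,\ T+b+\ell],\qquad L=|J|\le4T .
\]
We have $\|k\|_2^2=2/3$ and $k^*(\lambda)=\sqrt\ell\,\big(\frac{\sin(\ell\lambda/2)}{\ell\lambda/2}\big)^2$, so every shift of $k$ lies in $\KK_r$. Let $h$ be an even, continuous, compactly supported function with
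\begin{equation}\label{norm}
\frac1{2\pi}\int k^*h^*g_\Delta^*\,d\lambda=1 .
\end{equation}
For a large delay $d$, consider the kernels
\[
H_y=k(\cdot-d)+y\,k*h,\qquad y\in\R .
\]
By \eqref{norm}, the value of $\theta(0)$ under $H_y$ is $\theta_d+y$, where $\theta_d$ does not depend on $y$. For $t\in[0,T+b]$,
\[
Y(t)=\int_Jk(t-s)\,d\Xi(s),\qquad d\Xi(s)=V(s)\,ds+dW(s-d),\qquad V(s)=y\int h(s-s')\,dW(s').
\]

Let $O$ be the interval of length $3L$ concentric with $J$. It contains $[-T,2T]$. If $g_\Delta$ vanishes outside $[-T,T]$, put $\mathcal V=L_2(O)$. For the Laplace kernel, add to $L_2(O)$ the two normalised decaying exponentials $e_\pm$ of rate $\Delta$ supported on the half-lines outside $O$; note that $\|e_\pm\|_1^2=2/\Delta$. Let $\WW$ denote the collection of integrals $\int e\,dW$, $e\in\mathcal V$. In both cases $X_\Delta$ on $[0,T]$ is a function of $\WW$. So the data are a function of $(\WW,\Xi|_J)$ that does not depend on $y$.

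Let $\Qb_y$ be the law of $(\WW,\Xi|_J)$ when $W(\cdot-d)$ is replaced by a Wiener process independent of $W$. For compactly supported $g_\Delta$ and large $d$, this is the true law, since the increments involved come from disjoint intervals. For the Laplace kernel, $(\WW,V|_J)$ is determined by the increments of $W$ on a bounded interval and by two exponential integrals over the adjacent half-lines. For large $d$, only one of these integrals is correlated with the increments on $J-d$, and its maximal correlation with them tends to zero as $d\to\infty$. In either case we can fix $d$ so that, for all $y$, the true law is within $\alpha^2$ of $\Qb_y$ in total variation.

Put $A_y=\{\theta_d+y\notin I\}$. Honesty, and Fubini's theorem under $H_0\in\KK_r$, give
\begin{equation}\label{pratt}
\Qb_y(A_y)\le\alpha':=\alpha+\alpha^2,\qquad
\sup_{H\in\KK_r}\E|I|\ge\int_{\R}\big(1-\Qb_0(A_y)-\alpha^2\big)_+dy .
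\end{equation}

\medskip
\emph{Step 3. The logarithmic term.} Take $\ell=1$ and $h=k/\kappa$, where $\kappa=\frac1{2\pi}\int(k^*)^2g_\Delta^*\,d\lambda$. By \eqref{ass}, $\kappa\to2/3$, so $\kappa\ge1/2$ for large $\Delta$. Revealing all of $W$ and using the Cameron--Martin formula, we bound the Kullback--Leibler divergence:
\[
\mathrm{KL}(\Qb_0\,\|\,\Qb_y)\le\tfrac12\,\E\int_JV^2ds=\tfrac12Ly^2\|h\|_2^2\le\tfrac43Ly^2 .
\]
The data processing inequality gives $\mathrm{KL}(\Qb_0\,\|\,\Qb_y)\ge\Qb_0(A_y)\ln(1/\alpha')-\ln2$. Since $\alpha'\le5/16$, it follows that $\Qb_0(A_y)+\alpha^2\le0.91$ whenever $\frac43Ly^2\le\frac14\ln(1/\alpha')$. As $\alpha'\le\sqrt\alpha$, \eqref{pratt} yields
\begin{equation}\label{low1}
\LL\ge C^{-1}\sqrt{\ln(1/\alpha)/T}.
\end{equation}

\medskip
\emph{Step 4. The polynomial term.} Take $\ell=r_T$. We show that along any sequence of parameters with $\alpha\to0$ and $\Delta\to\infty$,
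\begin{equation}\label{low2}
\liminf\ L\sqrt{\alpha/\ell}\ \LL\ge3^{1/4}\sqrt{2\pi}.
\end{equation}
Fix $f\in\mathcal F$, put $\eps=\sqrt\alpha$, and define
\[
h(s)=\frac{f(\eps s/L)}{\kappa\sqrt\ell},\qquad
\kappa=\frac1{2\pi\sqrt\ell}\int f^*(\lambda)\,k^*(\eps\lambda/L)\,g_\Delta^*(\eps\lambda/L)\,d\lambda .
\]
Then \eqref{norm} holds. Since $1\le\ell\le L$, dominated convergence and \eqref{ass} give $\kappa\to1$. Fix $z\ne0$ and let $y=z\sqrt{\ell/\alpha}/L$. Thus $yh=\vartheta f(\eps\,\cdot/L)$, where $\vartheta L=z/(\kappa\sqrt\alpha)$.

Let $q_0,q_1$ be the orthonormal polynomials on $J$ corresponding to $p_0,p_1$. In $L_2(J)$, write
\[
V=v\cdot q+V^\perp,\qquad v\cdot q=v_0q_0+v_1q_1,\qquad v_i=\int_JVq_i\,ds .
\]
After rescaling $J$ to unit length, $v_0$, $v_1$ and $\|V^\perp\|_{L_2(J)}$ are the quantities of Lemma \ref{lem3} multiplied by $\vartheta L$ (by $|\vartheta|L$ for the norm). Hence the standard deviations of $v_0,v_1$ satisfy
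\[
\sigma_0\asymp\alpha^{-3/4},\qquad\sigma_1\asymp\alpha^{-1/4},\qquad
\alpha\sigma_0\sigma_1\to\gamma:=\frac{z^2\omega(f)}{\sqrt{12}}.
\]
For any fixed $\rho>0$, the same lemma gives
\begin{equation}\label{rest}
\E\big[\I_{\{|v|\le\rho\}}\|V^\perp\|_{L_2(J)}\big]\le\frac{\rho^2}{2\sigma_0\sigma_1}\,O(\alpha^{1/4})=o(\alpha).
\end{equation}

Next we check that $\WW$ says almost nothing about $v$. We have $v_i=\int\psi_i\,dW$ with $\psi_i=y\,h*q_i$. Since $\int q_1=0$,
\[
\|\psi_0\|_\infty=O(|\vartheta|\sqrt L),\qquad\|\psi_1\|_\infty=O(\eps|\vartheta|\sqrt L).
\]
The squared norm of the projection of $\psi_i$ on $\mathcal V$ is at most $(3L+4/\Delta)\|\psi_i\|_\infty^2=O(\eps\sigma_i^2)$. So, given $\WW$, the vector $(v_0/\sigma_0,v_1/\sigma_1)$ is Gaussian, its non-random covariance tends to the identity, and its mean tends to zero in probability. Recall that $\sigma_0,\sigma_1\to\infty$. Therefore, on a $\WW$-measurable event of probability $1-o(1)$, the conditional density of $v$ is at least $(1-o(1))/(2\pi\sigma_0\sigma_1)$ throughout the disc $\{|v|\le\rho\}$.

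For a non-random drift $U\in L_2(J)$, let $\Pi(\WW,U)$ be the conditional probability of $A_y$ given $\WW$ when $d\Xi$ is $U\,ds$ plus an independent white noise. Then $\Qb_y(A_y)=\E\,\Pi(\WW,V)$. The total variation distance between the white noise laws with drifts $U$ and $U'$ is at most $\|U-U'\|_{L_2(J)}$. So \eqref{pratt}, \eqref{rest} and the density bound give
\begin{align*}
\alpha'&\ge\E\big[\I_{\{|v|\le\rho\}}\Pi(\WW,v\cdot q)\big]-o(\alpha)\\
&\ge\frac{1-o(1)}{2\pi\sigma_0\sigma_1}\bigg(\int_{|w|\le\rho}\E\,\Pi(\WW,w\cdot q)\,dw-o(1)\bigg)-o(\alpha).
\end{align*}

Put $\zeta=\big(\int_Jq_0\,d\Xi,\int_Jq_1\,d\Xi\big)$ and $\eta(x)=\Qb_0(A_y\mid\zeta=x)$ for $x\in\R^2$. Let $\varphi$ be the standard normal density on $\R^2$. The drift $w\cdot q$ shifts $\zeta$ by $w$ and leaves the rest of the observation, which is independent of $\zeta$, unchanged. Hence $\E\,\Pi(\WW,w\cdot q)=\int\eta(x)\varphi(x-w)\,dx$, and we have shown that
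\[
\limsup\int_{\R^2}\eta(x)\int_{|w|\le\rho}\varphi(x-w)\,dw\,dx\le2\pi\gamma\qquad\text{for every }\rho .
\]
Pass to a subsequence along which $\Qb_0(A_y)=\int\eta\varphi$ tends to its upper limit and $\eta$ converges weak-$*$ in $L_\infty(\R^2)$ to some $\eta_\infty$. Then $0\le\eta_\infty\le1$, and letting $\rho\to\infty$ gives $\int\eta_\infty\,dx\le2\pi\gamma$. Under these two constraints, $\int\eta_\infty\varphi$ is largest for the indicator of the centred disc of area $2\pi\gamma$. Consequently,
\[
\limsup\Qb_0(A_y)\le1-e^{-\gamma}.
\]
Substitute $y=z\sqrt{\ell/\alpha}/L$ in \eqref{pratt} and apply Fatou's lemma:
\[
\liminf\ L\sqrt{\alpha/\ell}\ \sup_{H\in\KK_r}\E|I|\ge\int_{\R}\exp\Big(-\frac{z^2\omega(f)}{\sqrt{12}}\Big)dz=\frac{3^{1/4}\sqrt{2\pi}}{\sqrt{\omega(f)}}.
\]
The bands were arbitrary and $\omega(f)$ can be taken close to $1$, so \eqref{low2} follows.

\medskip
\emph{Step 5. Conclusion.} In case (II) we have $\alpha\to0$, $\ell=r$ eventually, and $L\sim T$. So \eqref{low2} is the required lower bound. Since \eqref{low2} holds along every sequence and $L\le4T$, there are $\alpha_0,\Delta_0$ such that $\LL\ge\sqrt{r_T/\alpha}/(4T)$ for $\alpha\le\alpha_0$ and $\Delta\ge\Delta_0$. For $\alpha>\alpha_0$ we have $\sqrt{r_T/\alpha}/T\le(\alpha_0T)^{-1/2}$, so this term is controlled by \eqref{low1}. Together with \eqref{low1}, this proves the lower bound in (I).
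\end{proof}

\section{Examples of IRF components}

\subsection{Examples of the controlled component $g_\Delta$}

\begin{expl}[\textbf{Bartlett and Laplace windows}]
The two controlled kernels treated in (Blazhievska and Zaiats 2019) are $\Delta(1-\Delta|t|)_+$ and $\frac\Delta2e^{-\Delta|t|}$. For both, $M=g_\Delta^*(0)=1$, and (A) holds when $T\Delta\ge1$. The values of $\|g_\Delta'\|_2^2$ are $2\Delta^3$ and $\Delta^3/4$. The worst-case tail in Theorem \ref{thm1} is thus asymptotic to $\sqrt3\,x^{-2}$ for all $T$ and $\Delta$.

Now let $T\to\infty$ and $\Delta\to\infty$, with $\Delta$ at most a power of $T$. Take $r=1$ and $\alpha=T^{-s}$ for a fixed $s>0$. Then (B) holds for every fixed $[a,b]$, and
\[
\LL\asymp\sqrt{\frac{\ln T}{T}}\quad(s\le1),\qquad
\LL\sim3^{1/4}\sqrt{2\pi}\;T^{s/2-1}\quad(s>1).
\]
For $s=2$ the optimal length tends to $3^{1/4}\sqrt{2\pi}\approx3.30$. The interval of Remark \ref{remknown} has length $O(\sqrt{\ln T/T})$ for every $s$. \hfill$\Diamond$
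\end{expl}

\subsection{Examples of the unknown component $H$}

\begin{expl}[\textbf{A wide Laplace kernel}]
The least favourable kernels in Theorem \ref{thm1} are smoothed multiples of $\exp(-|t-\tau|/(Tx))$. Over the record, such a system produces an output close to a straight line with two random coefficients. Both coefficients are small with probability of order $x^{-2}$, and the output then shows no trace of the value $H(\tau)$. Carlson's inequality identifies the Laplace shape as the one making this event most likely for a given $H(\tau)$. In Theorem \ref{thm3} the same shape, with width $T/\sqrt\alpha$, is added to a delayed triangular kernel whose output masks it. \hfill$\Diamond$
\end{expl}

\begin{expl}[\textbf{Sinc-kernel and its Hilbert transform}]
The kernels $\sin(\pi t)/(\pi t)$ and $(1-\cos\pi t)/(\pi t)$ belong to $\KK_1$ but not to $L_1(\R)$. For $a=b$, $\delta=\frac12$ and $T\ge1$, the interval of Theorem \ref{thm2} has expected length $O\big(\sqrt{\ln(1/\alpha)/T}\big)$ for both of them whenever $1/T\le\alpha\le1/4$. It uses no information about either kernel. \hfill$\Diamond$
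\end{expl}

\section{Concluding remarks}

The exponential confidence bounds for the cross-correlogram can be made data-driven over all of $L_2(\R)$ only at a polynomial cost in $1/\alpha$. Under (A) and (B), Theorem \ref{thm3} determines the order of this cost, and its exact constant when it dominates and $r=o(T)$. The lower bounds concern the worst case over $\KK_r$, not each individual kernel.

Three questions are not settled here. The alternatives in Step 4 are two-sided kernels, so the argument does not apply when coverage is required only for causal systems. We have not treated controlled kernels outside (A) in the lower bounds. Finally, we determine only the order of $\LL$, and not its constant, outside the regime of Theorem \ref{thm3}(II).

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Blazhievska, I. P. 2011. Correlogram estimation of response functions of linear systems in scheme of some independent samples. \emph{Theory Stoch. Process.} 17(33), no.~1: 16--27.
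\item Blazhievska, I., and V. Zaiats. 2019. On cross-correlogram IRF's estimators of two-output systems in spaces of continuous functions. arXiv:1903.06446.
\item Boucheron, S., G. Lugosi, and P. Massart. 2013. \emph{Concentration Inequalities}. Oxford University Press.
\item Buldygin, V. V., and I. P. Blazhievska. 2009. On asymptotic behavior of cross-correlogram estimators of response functions in linear Volterra systems. \emph{Theory Stoch. Process.} 15(31), no.~2.
\item Buldygin, V., F. Utzet, and V. Zaiats. 2004. Asymptotic normality of cross-correlogram estimates of the response function. \emph{Stat. Inference Stoch. Process.} 7: 1--34.
\item Cai, T. T., and M. G. Low. 2004. An adaptation theory for nonparametric confidence intervals. \emph{Ann. Statist.} 32: 1805--1840.
\item Carlson, F. 1934. Une in\'egalit\'e. \emph{Ark. Mat. Astr. Fys.} 25B: 1--5.
\item Kozachenko, Yu. V., and I. V. Rozora. 2016. Cross-correlogram estimators of impulse response functions. \emph{Theory Probab. Math. Statist.} 93: 79--91.
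\item Laurent, B., and P. Massart. 2000. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28: 1302--1338.
\item Low, M. G. 1997. On nonparametric confidence intervals. \emph{Ann. Statist.} 25: 2547--2554.
\item P\"otscher, B. M., and D. Preinerstorfer. 2018. Controlling the size of autocorrelation robust tests. \emph{J. Econometrics} 207: 406--431.
\item Pratt, J. W. 1961. Length of confidence intervals. \emph{J. Amer. Statist. Assoc.} 56: 549--567.
\item Preinerstorfer, D., and B. M. P\"otscher. 2016. On size and power of heteroskedasticity and autocorrelation robust tests. \emph{Econometric Theory} 32: 261--358.
\item Shao, X. 2010. A self-normalized approach to confidence interval construction in time series. \emph{J. R. Stat. Soc. Ser. B} 72: 343--366.
\item Weyer, E., and M. C. Campi. 2002. Non-asymptotic confidence ellipsoids for the least-squares estimate. \emph{Automatica} 38: 1539--1547.
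\end{list}

\end{document}
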